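# Greedy splitting follows the information bottleneck curve within a constant factor

Claude

*Autonomous unpublished manuscript*

The information bottleneck asks for the least rate $R(v)$ at which a representation of $X$ can keep $v$ nats of information about $Y$. A natural strategy is to start from one cluster and split repeatedly, always choosing the split that costs the least rate per unit of relevant information. We prove that, for every joint distribution on finite sets, this strategy never uses more than $4R(v)$, provided that all stochastic splits are considered. If each split is only within a factor $\alpha$ of the best, the bound is $4\alpha R(v)$. A bound depending only on $\alpha$ also holds for annealing procedures that re-estimate their clusters between splits. With a much larger absolute constant, the same is true of the leaf entropy of a decision tree grown best-first by gain ratio, when every binary partition of a leaf is allowed. No such constant exists for general distortion functions, or for annealing that detects only second order transitions. These are guarantees on the quality of the representations, not on running time.

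## 1 Introduction

Tishby, Pereira and Bialek [1] proposed to compress a signal $X$ while keeping its information about a second variable $Y$. The resulting tradeoff, studied earlier in source coding [2], is governed by a functional that is not convex, and their iterative algorithm need not find its global minimum. To trace the whole tradeoff they suggested deterministic annealing [3, 4]. One raises the multiplier $\beta$ slowly, lets clusters split when they become unstable, and obtains a hierarchy of increasingly detailed representations.

Why should this work? A split that is attractive at low resolution may be useless at high resolution, and an annealing path may carry many such mistakes. The same question arises for decision trees [5] and tree-structured quantizers [6]. For a general distortion function the mistakes do accumulate, and we give an example in which greedy splitting spends arbitrarily many bits where three would do better.

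Existing analyses of bottleneck annealing locate the transitions [7, 8] or track a branch of solutions [9]. They do not compare an entire path with the global optimum, whose exact computation is NP-hard [10]. The theory of successive refinement [11, 12, 13] asks whether a good hierarchy *exists*. Up to a constant factor, one can be obtained by the familiar doubling trick of concatenating globally optimal encoders, but this says nothing about a hierarchy built without foresight. Guarantees for greedy information gain with a restricted set of questions rely on further assumptions, such as weak learnability [14] or separability of the tests [15].

We show that when relevance is measured by mutual information, the total cost of all the mistakes is at most a constant multiple of the optimal rate. The constant does not depend on the distribution, the sizes of the finite alphabets, or the depth of the hierarchy. The proof rests on two inequalities. The first says that lower bounds on the rate obtained at different values of $\beta$ can be added. The second says that a hard binary split is always within a constant factor as efficient as the best stochastic split.

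## 2 Quantization by splitting

All variables take finitely many values, $p(x,y)$ is known, and logarithms are natural. An *encoder* is a variable $S$ that is conditionally independent of $Y$ given $X$. Its rate is $I(S;X)$, and its clusters are the distributions $p(x|s)$. A *split* of $S$ is an encoder of the form $(S,V)$.

Each encoder has a value $J(S)$. In Section 3 this will be $I(S;Y)$. In rate distortion theory it is the amount by which knowing $S$ reduces the least expected distortion. In both cases a constant has value zero, and $J(S,V)\ge\max\{J(S),J(V)\}$. Write
$$
R(v)=\min\{I(T;X):J(T)\ge v\},\qquad \mathcal L_\beta(S)=I(S;X)-\beta J(S).
$$

Call $S$ *$b$-stable* if no split lowers $\mathcal L_b$, that is, if
$$
b\,[J(S,V)-J(S)]\le I(V;X|S)\quad\text{for every split }(S,V). \tag{1}
$$
Stability at $b$ implies stability at every smaller value.

Let $\alpha\ge1$. An *$\alpha$-annealing* is a finite sequence of encoders $S_0,S_1,\dots$, with $S_0$ constant, and of multipliers $0=\beta_0\le\beta_1\le\cdots$, such that for every $i\ge1$:

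* **(A1)** if $\beta_i>\beta_{i-1}$, then $S_{i-1}$ is $(\beta_i/\alpha)$-stable;
* **(A2)** $\mathcal L_{\beta_i}(S_i)\le\mathcal L_{\beta_i}(S_{i-1})$.

Thus one raises $\beta$ only when no split is overdue, and otherwise makes any moves that do not increase the functional. These may include merges and steps of the iterative algorithm of [1]. The parameter $\alpha$ accounts both for the speed of the schedule and for an inexact search for splits. The annealing is *nested* if each $S_{i-1}$ is a function of $S_i$.

Greedy splitting is a special case. The *price* of a split is its increase in rate divided by its increase in value. Let $\theta_i$ be the infimum of the prices of splits of $S_{i-1}$, so that $S_{i-1}$ is $\theta_i$-stable. If each $S_i$ is a split of finite price at most $\alpha\theta_i$, we obtain a nested $\alpha$-annealing with $\beta_i=\alpha\max_{j\le i}\theta_j$.

### 2.1 Rate as an area

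A *stable path* assigns a $b$-stable encoder $S(b)$ to each $b\in(0,B]$, and is constant on each of finitely many intervals of the form $(b',b'']$. It is nested if $S(b)$ is a function of $S(b')$ whenever $b\le b'$. Its area below the level $v$ is
$$
\Lambda(v)=\int_0^B\big[v-J(S(b))\big]_+\,db .
$$
By (A1), an annealing defines a stable path: put $S(b)=S_{i-1}$ for $\beta_{i-1}/\alpha<b\le\beta_i/\alpha$.

**Lemma 1.** *Every $\alpha$-annealing satisfies $I(S_i;X)\le\alpha\,\Lambda(J(S_i))$.*

**Proof.** By (A2),
$$\mathcal L_{\beta_j}(S_j)\le\mathcal L_{\beta_{j-1}}(S_{j-1})-(\beta_j-\beta_{j-1})J(S_{j-1}).$$
Summing over $j\le i$ gives
$$
I(S_i;X)\le\sum_{j\le i}(\beta_j-\beta_{j-1})\,[J(S_i)-J(S_{j-1})]\le\alpha\Lambda(J(S_i)).\qquad\square
$$

### 2.2 Splitting under a distortion function: a logarithmic loss

Let $T$ attain $R(v)$, and draw it independently of $S(b)$ given $X$. Then $I(T;X|S(b))\le R(v)$, and Eq. (1) with $V=T$ gives
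$$
b\,[v-J(S(b))]\le R(v). \tag{2}
$$
This leads to the usual logarithmic bound for greedy covering [16].

**Theorem 2.** *For any distortion function, any $\alpha$-annealing, and any attainable $v>J(S_i)$,*
$$
I(S_i;X)\le\alpha R(v)\,\ln\frac{v}{v-J(S_i)} .
$$
*Over distortion functions with values in $[0,\infty]$, the ratio $I(S_i;X)/R(J(S_i))$ is unbounded, even for greedy splitting with $\alpha=1$.*

**Proof.** By Eq. (2), for $j<v$ the set of $b$ with $J(S(b))\le j$ has length at most $R(v)/(v-j)$. Integrate over $0\le j\le J(S_i)$ and use Lemma 1.

For the second claim let $X=(A,B_1,\dots,B_n)$, where $A$ consists of three fair bits and the $B_j$ are further independent fair bits. A reproduction is a statement of the value of $A$, or of $(B_1,\dots,B_j)$ for some $0\le j\le n$. False statements have infinite distortion. A true statement about $A$ has distortion $0$, and a true statement about $(B_1,\dots,B_j)$ has distortion $2^{-j}$.

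Put $S_j=(B_1,\dots,B_j)$, and consider one outcome of a split of $S_{j-1}$. If it determines $A$, its posterior has divergence at least $3\ln2$ from the parent cluster, and it gains $2^{1-j}$. Otherwise, if it extends the known prefix by $k$ bits, the divergence is at least $k\ln2$ and the gain is $2^{1-j}(1-2^{-k})$. Every split therefore has price at least $2^j\ln2$, and revealing $B_j$ attains this price. Greedy splitting spends $n$ bits, while the three bits of $A$ give zero distortion. $\square$

## 3 Splitting under another variable: a constant loss

From now on $J(S)=I(S;Y)$, so that stability reads $b\,I(V;Y|S)\le I(V;X|S)$.

In the last example, the bits $B_j$ substitute for $A$ without revealing anything about it. We will show that mutual information limits such substitution. The idea is to simulate labels and let an observer learn the optimal encoder $T$ from them. A stable encoder certifies that the observer is still a poor predictor after a certain number of labels. As long as this is so, each new label reveals something about $T$, and the total revealed cannot exceed $H(T)$.

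### 3.1 Simulated labels

Summing prediction errors by the chain rule is a standard device in Bayesian learning [17] and correlation rounding [18]. Here we combine it with stability.

**Lemma 3.** *For $0<u\le U$ let $Z(u)$ and $Q(u)$ be encoders, each changing finitely often with $u$. Suppose that $Z(u')$ is a function of $Z(u)$ for $u\le u'$, and that $Q(u)$ is a function of $Z(u)$. Suppose also that $Q(u)$ is $c(u)$-stable, where $c$ is nondecreasing and $c(u)\ge u$. Then for every $\varepsilon>0$ there is a variable $M$ such that, for all functions $S$ and $T$ of $Z(U)$,*
$$
I(M;Z(U)|S)\le\int_0^U[J(Z(u))-J(S)]\,du, \tag{3}
$$
$$
I(M;T)\ge\int_0^U\left\{J(T)-J(Q(u))-\frac1{c(u)}\int_0^u[J(Z(w))-J(Q(u))]\,dw\right\}du-\varepsilon. \tag{4}
$$

**Proof.** Take an integer $K\ge U$, and put $\tau=U/K$ and $Z_k=Z(k\tau)$. Given $Z_1$, draw $Y_1,\dots,Y_K$ independently of each other and of everything else. With probability $\tau$ the label $Y_k$ is a sample from $p(y|Z_k)$, and otherwise it is a blank. Let $M_k=(Y_1,\dots,Y_k)$ and $M=M_K$.

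If $S$ is a function of $Z_k$, conditional independence gives
$$
I(M_k;Z_1|S)\le\sum_{j\le k}I(Y_j;Z_j|S)=\tau\sum_{j\le k}[J(Z_j)-J(S)]\le\int_0^{k\tau}[J(Z(w))-J(S)]\,dw. \tag{5}
$$
The last step holds because $J(Z(w))$ is nonincreasing. The case $k=K$ proves Eq. (3).

Now fix $k$, and put $Q=Q(k\tau)$ and $c=c(k\tau)$. Draw $V$ from the conditional law of $M_{k-1}$ given $Z_k$, using fresh randomness. Since $M_{k-1}-Z_k-Y_k$ is a Markov chain,
$$I(M_{k-1};Y_k)=\tau I(V;Y).$$
Moreover, $(Q,V)$ is a split of $Q$, and
$$
I(V;X|Q)\le I(V;Z_k|Q)=I(M_{k-1};Z_k|Q)\le I(M_k;Z_1|Q).
$$
We have $I(V;Y)\le J(Q)+I(V;Y|Q)$. Stability and Eq. (5) therefore imply
$$
I(M_{k-1};Y_k)\le\tau\left\{J(Q)+\frac1c\int_0^{k\tau}[J(Z(w))-J(Q)]\,dw\right\}. \tag{6}
$$
Finally,
$$
I(M;T)=\sum_kI(T;Y_k|M_{k-1})\ge\sum_k\big[\tau J(T)-I(M_{k-1};Y_k)\big].
$$
Substituting Eq. (6) gives a Riemann sum for the integral in Eq. (4). The integrand is bounded, because $c(u)\ge u$, and has at most countably many discontinuities. The sums therefore converge as $K\to\infty$, with an error that does not depend on $T$. $\square$

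### 3.2 The area inequality

Lemma 3 bounds the entropy of $T$ from below, whereas we need to bound its rate. We close this gap by passing to long blocks. The coding theorem for the bottleneck [19] states the following. For every encoder $T$ and every $\varepsilon>0$, there are $n$ and a deterministic function $T_n$ of $n$ independent copies $X^n$ such that
$$
H(T_n)\le n[I(T;X)+\varepsilon],\qquad I(T_n;Y^n)\ge n[I(T;Y)-\varepsilon]. \tag{7}
$$
Stability survives this passage, by the known tensorization of strong data processing inequalities [20].

**Lemma 4.** *If $S$ is $b$-stable for $(X,Y)$, then $n$ independent copies $S^n$ form a $b$-stable encoder for $(X^n,Y^n)$.*

**Proof.** In this proof subscripts denote coordinates. For a split $(S^n,V)$ let $V_i=(V,X^{i-1},(S_j)_{j\ne i})$. Then $(S_i,V_i)$ is an encoder of $X_i$. Since $Y^{i-1}$ is obtained from $X^{i-1}$ by independent noise,
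$$
b\,I(V;Y^n|S^n)\le b\sum_iI(V_i;Y_i|S_i)\le\sum_iI(V_i;X_i|S_i)=I(V;X^n|S^n).\qquad\square
$$

Equation (2) bounds the area of each rectangle under the graph of $v-J(S(b))$. The next theorem bounds the whole area.

**Theorem 5.** *Let $0<v\le I(X;Y)$ and $R=R(v)$.*

*(a) Every nested stable path satisfies $\Lambda(v)\le4R$.*

*(b) If a stable path satisfies $I(S(b);X)\le\Gamma$ whenever $J(S(b))<v$, then*
$$
\Lambda(v)\le R\left[7+\ln\left(1+\frac{10\,\Gamma}{3R}\right)\right].
$$

**Proof.** It suffices to prove both bounds for any $R>0$ for which there is a deterministic function $T$ of $X$ with $H(T)\le R$ and $J(T)\ge v$. Indeed, by Eq. (7) and Lemma 4, we can apply that case to the path $S(b)^n$ with parameters $n(R+\varepsilon)$, $n(v-\varepsilon)$ and $n\Gamma$. We then divide by $n$ and let $\varepsilon\to0$.

We may assume $\Lambda(v)>0$, and shorten the path so that $B$ is the largest $b$ with $J(S(b))<v$.

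*(a)* By nestedness, $J(S(b))<v$ for all $b\le B$. Put
$$Z=(T,S(B)),\qquad \Delta=J(Z)-J(S(B)),$$
so that $J(Z)-v\le\Delta$. Apply Lemma 3 with $U=B/2$, $Z(u)=Z$, $Q(u)=S(2u)$ and $c(u)=2u$. The integrand in Eq. (4) is at least $\frac12[v-J(S(2u))]-\frac12\Delta$, so
$$
I(M;T)\ge\tfrac14\Lambda(v)-\tfrac14B\Delta-\varepsilon .
$$
Stability of $S(B)$ gives $H(T|S(B))\ge B\Delta$, and Eq. (3) gives $I(M;T|S(B))\le B\Delta/2$. Hence
$$H(T|M)\ge H(T|M,S(B))\ge \tfrac12B\Delta.$$
Adding the last two displays yields $R\ge H(T)\ge\frac14\Lambda(v)-\varepsilon$, which proves (a).

*(b)* Draw the finitely many encoders on the path independently given $X$. Let
$$
g(b)=\max_{b\le b'\le B}\,[v-J(S(b'))].
$$
This function is positive and nonincreasing, and $\Lambda(v)\le\int_0^Bg$. The argument for Eq. (2) gives $g(b)\le R/b$. Fix $\xi\in(0,1]$ and put $b_l=2^{-l}\xi B$ for $l\ge1$. Then
$$
\Lambda(v)\le\sum_{l\ge1}b_l\,g(b_l)+R\ln(1/\xi). \tag{8}
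$$

Let $Q_l$ be an encoder attaining the maximum that defines $g(b_l)$, chosen to be the same for all large $l$. It is $b_l$-stable and has rate at most $\Gamma$. The intervals $(b_l/3,\,2b_l/3]$ partition $(0,\xi B/3]$. On the $l$th interval set
$$
Z(u)=(T,Q_1,\dots,Q_l),\qquad Q(u)=Q_l,\qquad c(u)=b_l .
$$
These choices satisfy the hypotheses of Lemma 3. On the $l$th interval, stability of $S(B)$ gives
$$
J(Z(u))\le J(S(B))+\frac{I(Z(u);X|S(B))}{B}\le v+\frac{R+l\Gamma}{B}.
$$
Since $\sum_{l'>l}2b_{l'}/3=2b_l/3$, it follows that for $u$ in this interval
$$
\int_0^u[J(Z(w))-J(Q_l)]\,dw\le u\,g(b_l)+\frac{u(R+l\Gamma)+\frac23b_l\Gamma}{B}.
$$
The interval has length $b_l/3$ and midpoint $b_l/2$. Using $I(M;T)\le R$ in Eq. (4) and letting $\varepsilon\to0$, we obtain
$$
R\ge\sum_{l\ge1}\frac{b_l}{6}\left[g(b_l)-\frac{R+(l+\frac43)\Gamma}{B}\right].
$$
Now $\sum_l b_l=\xi B$ and $\sum_l l\,b_l=2\xi B$, so
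$$\sum_lb_lg(b_l)\le6R+\xi\left(R+\tfrac{10}3\Gamma\right).$$
Insert this in Eq. (8) and choose $\xi=R/(R+\frac{10}3\Gamma)$. $\square$

### 3.3 The guarantee for annealing

**Theorem 6.** *Let $p(x,y)$ be any joint distribution on finite sets. Every encoder $S_i$ of a nested $\alpha$-annealing satisfies*
$$
I(S_i;X)\le4\alpha\,R\big(I(S_i;Y)\big). \tag{9}
$$
*In particular this holds for greedy splitting at prices within a factor $\alpha$ of the best. Every encoder of an arbitrary $\alpha$-annealing satisfies*
$$
I(S_i;X)\le\alpha\,(11+2\ln\alpha)\,R\big(I(S_i;Y)\big). \tag{10}
$$

**Proof.** Put $v=J(S_i)$. If $v=0$, Lemma 1 shows that the rate is zero. Otherwise Eq. (9) follows from Lemma 1 and Theorem 5(a).

In the general case, Lemma 1 shows that every encoder on the path with value below $v$ has rate at most $\Gamma=\alpha\Lambda(v)$. By Theorem 5(b), the number $z=\Lambda(v)/R(v)$ satisfies
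$$z-\ln(1+10\alpha z/3)\le7.$$
The left side is increasing for $z\ge1$. With $t=\ln\alpha$, its value at $z=11+2t$ is at least $11+t-\ln\frac{113+20t}{3}$, which exceeds $7$. Hence $z\le11+2t$, and Lemma 1 gives Eq. (10). $\square$

**Comments:**

1. Theorem 5(a) is also a converse bound. Any nested family of stable encoders, however it was found, proves that $R(v)\ge\Lambda(v)/4$.

2. The factor $\alpha$ cannot be removed. If $X$ consists of $Y$ and enough independent noise, a first split may reveal $Y$ together with $(\alpha-1)H(Y)$ nats of noise.

3. For an exact solution of the self-consistent equations of [1] whose clusters have full support, exact $\beta$-stability is the Kuhn–Tucker condition for a global minimum. Theorem 6 needs none of this exactness, and it allows early splits to be left unrevised forever.

4. Stability of the final encoder alone is not enough. Let $X$ be two fair bits, and let $Y$ show the first with probability $\delta\le1/2$ and, independently, the second with probability $1/2$. The first bit is a $2$-stable encoder. Yet $2\delta$ bits about the second have the same value.

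### 3.4 Hard splits and decision trees

So far the splits may be stochastic. We now show that ordinary yes or no questions suffice.

Consider a single cluster, write its distribution as $p(x)$, and let $q_Y(y)=\sum_xq(x)p(y|x)$. Define
$$
\eta=\sup_{q\ne p}\frac{D_{KL}[q_Y|p_Y]}{D_{KL}[q|p]},\qquad
\lambda=\max_{0<p(A)<1}\frac{I(1_A(X);Y)}{H(1_A(X))},
$$
where $q$ ranges over distributions on the support of $p$. Both quantities are taken to be zero for a point mass. The first is the strong data processing constant [20]. Averaging over the outcomes of a split shows that an encoder is $b$-stable if $\eta\le1/b$ in every cluster. The second is the best *gain ratio* [5] of a binary question.

**Theorem 7.** *There is an absolute constant $c_0$ such that $\lambda\le\eta\le c_0\lambda$ for every joint distribution on finite sets. One may take $c_0=16000$.*

The proof passes from sets to functions by truncating level sets, in the manner of Marcinkiewicz interpolation. We make no attempt to optimize the constant.

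**Proof.** The bound $\lambda\le\eta$ follows by averaging over the two answers to a question.

For the other bound, write $\bar f(y)=E[f(X)|Y=y]$, and let
$$
\varphi(z)=z\ln z-z+1,\qquad\psi(t)=\varphi(1+t),\qquad\mathcal N(z)=\sqrt{E\,\psi(|z|)}.
$$
We use the elementary inequalities
$$
\frac{t^2}{2(1+t)}\le\psi(t)\le\frac{t^2}2\quad(t\ge0),\qquad
\psi(|z|)\le\varphi(1+z)\le3\psi(|z|)\quad(z\ge-1). \tag{11}
$$
The last one follows from $\varphi(1-t)\le t^2\le3\psi(t)$ on $[0,1]$.

Since $\psi'(t)=\ln(1+t)$ is concave, $\psi(at)\le a^2\psi(t)$ for $a\ge1$. Convexity then gives $\psi(s+t)\le\psi(s)/\kappa+\psi(t)/(1-\kappa)$ for $0<\kappa<1$. Taking expectations and optimizing $\kappa$ shows that $\mathcal N$ obeys the triangle inequality.

*Step 1: functions with small support.* Let $u(x)\ge0$ satisfy $P(u>0)\le1/2$ and $Eu\le1$. We claim that
$$
\mathcal N(\bar u-Eu)\le21\sqrt\lambda\;\mathcal N(u). \tag{12}
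$$
Put $\pi_t=P(u>t)$ and $r_t(y)=P(u>t\,|\,y)/\pi_t$, omitting levels with $\pi_t=0$. Then
$$
\bar u-Eu=\int_0^\infty\pi_t(r_t-1)\,dt,\qquad \mathcal E:=\mathcal N(u)^2=\int_0^\infty\psi'(t)\pi_t\,dt.
$$
The quantity $\pi_tE\varphi(r_t)$ is one of the two nonnegative terms of $I(1_{u>t};Y)$. Since $\pi_t\le1/2$, we have $H(1_{u>t})\le2\pi_t\ln(1/\pi_t)$. Hence
$$
E\varphi(r_t)\le2\lambda\ln(1/\pi_t). \tag{13}
$$

Call a level $t$ heavy if $\pi_t\ge(1+t)^{-4}$, and light otherwise. With $a_t=\pi_t^{-1/4}>1$, decompose $\bar u-Eu=z_1+z_2+z_3$, where
$$
z_1=\int_{\rm heavy}\pi_t(r_t-1)\,dt,\quad
z_2=\int_{\rm light}\pi_t(r_t-a_t)_+\,dt,\quad
z_3=\int_{\rm light}\pi_t\big(\min\{r_t,a_t\}-1\big)\,dt .
$$

For $z_1$, the measure $\pi_t\,dt$ has mass at most one, and $\ln(1/\pi_t)\le4\psi'(t)$ on heavy levels. Jensen's inequality and Eqs. (11) and (13) give
$$
\mathcal N(z_1)^2\le\int_{\rm heavy}\pi_t\,E\varphi(r_t)\,dt\le8\lambda\mathcal E.
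$$

For $z_2$, let $w_t=\pi_t(r_t-a_t)_+$ on light levels and $w_t=0$ elsewhere. Convexity gives $\varphi(r)\ge(r-a)_+\ln a$ for $a>1$, so Eq. (13) implies $Ew_t\le8\lambda\pi_t$. Since $0\le w_t\le1$,
$$
\psi(z_2)=\int_0^\infty\psi'\Big(\int_0^tw_s\,ds\Big)w_t\,dt\le\int_0^\infty\psi'(t)w_t\,dt .
$$
Thus $\mathcal N(z_2)^2\le8\lambda\mathcal E$.

For $z_3$, the bound $\varphi''\ge1/a$ on $(0,a]$ gives $(\min\{r,a\}-1)^2\le2a\varphi(r)$. The integrand of $z_3$ therefore has second moment at most
$$4\lambda\pi_t^{7/4}\ln(1/\pi_t)\le6\lambda\pi_t^{3/2}.$$
On a light level, Markov's inequality and Eq. (11) give $\mathcal E\ge\pi_t\psi(t)\ge t^2\pi_t^{5/4}/2$. By $\psi(t)\le t^2/2$ and Minkowski's inequality,
$$
\mathcal N(z_3)\le\sqrt{3\lambda}\int_{\rm light}\pi_t^{3/4}dt
\le\sqrt{3\lambda}\int_0^\infty\min\Big\{1,\big(2\mathcal E/t^2\big)^{3/5}\Big\}dt=6\sqrt{6\lambda\mathcal E}.
$$
Since $2\sqrt8+6\sqrt6<21$, Eq. (12) follows.

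*Step 2: general densities.* Let $f=q/p$, and let $m$ be a median of $f$ under $p$, so that $0\le m\le2$. Both $u_+=(f-m)_+$ and $u_-=(m-f)_+$ satisfy the hypotheses of Step 1. We have $|f-1|\ge|m-1|$ with probability at least $1/2$, so $\psi(|m-1|)\le2\mathcal N(f-1)^2$. Consequently
$$
\mathcal N(u_+)+\mathcal N(u_-)\le\sqrt2\,\mathcal N(f-m)\le(2+\sqrt2)\,\mathcal N(f-1).
$$
Now $\bar f=q_Y/p_Y$, and $\bar f-1=(\bar u_+-Eu_+)-(\bar u_--Eu_-)$. By Eqs. (11) and (12),
$$
D_{KL}[q_Y|p_Y]\le3\,\mathcal N(\bar f-1)^2\le3\cdot21^2(2+\sqrt2)^2\lambda\,\mathcal N(f-1)^2\le16000\,\lambda\,D_{KL}[q|p].\qquad\square
$$

Now grow a decision tree from a single leaf. At each step consider every leaf and every partition of that leaf into two sets. Make a split whose gain ratio, computed within its leaf, is at least $1/\gamma$ times the largest available, where $\gamma\ge1$. Continue while some gain is positive. Let $S_i$ be the leaf containing $X$ after $i$ steps.

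**Theorem 8.** *For every joint distribution on finite sets, this tree satisfies, at every step,*
$$
R\big(I(S_i;Y)\big)\le H(S_i)\le4c_0\gamma\,R\big(I(S_i;Y)\big).
$$

**Proof.** For a hard partition, $I(S_i;X)=H(S_i)$. This gives the first inequality, and it shows that the price of a hard split is the reciprocal of its gain ratio. Let $\lambda_i$ be the largest gain ratio available at step $i$. By Theorem 7, every stochastic split of $S_{i-1}$ has price at least $1/(c_0\lambda_i)$. The chosen split has price at most $\gamma/\lambda_i$. Apply Eq. (9) with $\alpha=c_0\gamma$. $\square$

**Comments:**

1. The tree is deterministic, binary, nested and greedy. The encoders it competes with are subject to none of these restrictions.

2. The completed tree has value $I(X;Y)$. Performing the last split only with some probability, according to a public coin, does not change its price. Every $v\le I(X;Y)$ is therefore attained by time sharing between two nested hard partitions whose mean entropy is at most $4c_0R(v)$. This compares the deterministic bottleneck [21] with the stochastic one without an additive term. Channel simulation [22] gives $R+\log_2(R+1)+4$ in bits, which is much better at ordinary rates but does not vanish with $R$.

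### 3.5 The nature of the transitions

In [1] the clusters are described as separating through second order transitions. These are detected by perturbing a cluster slightly. If $q$ is restricted to infinitesimal perturbations of $p$, the constant $\eta$ becomes the squared maximal correlation of $X$ and $Y$, which can be strictly smaller [20]. Call an encoder *linearly stable at $\beta$* if this squared correlation is at most $1/\beta$ in every cluster. This weaker condition cannot replace stability in Theorem 6.

**Theorem 9.** *For every $C$ there are a positive distribution with $|X|=|Y|=4$ and a continuous family $S_\beta$, $0\le\beta\le\beta^*$, of solutions of the self-consistent equations, with the following properties. The family starts at rate zero, each $S_\beta$ is linearly stable at $\beta$, and $\mathcal L_\beta(S_\beta)\le\mathcal L_\beta(S_{\beta'})$ for $\beta'\le\beta$. Nevertheless, $I(S_{\beta^*};X)>C\,R(J(S_{\beta^*}))$.*

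**Proof.** Fix $0<\delta<1/2$, and let $(X,Y)$ be the product of two independent pairs. In the first, $X'$ and $Y'$ are fair signs with correlation $\rho=\sqrt\delta$. In the second, $X''$ is a bit equal to $1$ with probability $\delta$, and the bit $Y''$ satisfies $P(Y''=1|X'')=\frac12+\frac14X''$.

Let $S_\beta$ minimize $\mathcal L_\beta$ among encoders of $X'$ alone. By Mrs. Gerber's lemma [23], it can be taken to be a fair sign with some correlation $m\ge0$ with $X'$. Its rate and value have derivatives $\operatorname{artanh}m$ and $\rho\operatorname{artanh}(\rho m)$ with respect to $m$. Their ratio increases strictly from $1/\delta$ to infinity. Thus $m=0$ for $\beta\le1/\delta$, after which $m$ grows continuously, and
$$I(S_\beta;X)\ge J(S_\beta)/\delta .$$
The descent property holds by definition. The self-consistent equations hold for the product as well, because the second pair contributes to $D_{KL}[p(y|x)|p(y|s)]$ a term independent of $s$.

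As a minimizer, $S_\beta$ is $\beta$-stable for the first pair, and hence linearly stable for it. The second pair has squared correlation at most $\delta/3$. The maximal correlation of a product is the larger of those of its factors [24], so $S_\beta$ is linearly stable for all $\beta\le3/\delta$.

Pinsker's inequality gives $I(X'';Y'')\ge\delta/16$, while $H(X'')\le2\delta\ln(1/\delta)$. Revealing $X''$ with a suitable probability shows that
$$R(v)\le32\,v\ln(1/\delta)\qquad\text{for }v\le\delta/16.$$
For $\beta^*$ slightly above $1/\delta$, the ratio of the two rates is therefore at least $1/(32\,\delta\ln(1/\delta))$. This is unbounded as $\delta\to0$. $\square$

An annealing procedure must therefore also look for clusters that are born with small weight, far from their parent. By Theorems 6 and 7, testing the subsets of each cluster is enough to secure a constant factor.

### Further work

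We have not determined the best constants. For nested annealing the best factor lies between $\alpha$ and $4\alpha$, and our value of $c_0$ is probably far too large. Nor have we given an efficient search for a good split when both alphabets are large. Theorem 8 reduces approximation of the rate along the whole curve to that search, since a tree has fewer than $|X|$ splits. It would also be useful to know which restricted families of questions, such as those used in practical decision trees, retain a guarantee of this kind.
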